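# Sharp bounds on the trials wasted in bandit task selection with linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Objective.* A budget of $N$ trials is shared among several classification tasks, and as few trials as possible should go to tasks other than the most discriminable one. For linear classifiers on $d$ features, Fruitet *et al* bounded the number of presentations of a task with gap $\Delta$ by $24(d+1)\log N/\Delta^2$. We determine how far this can be reduced. *Approach.* We keep their theoretical model, with independent samples and exact minimization of the training error. We study a Kullback–Leibler index with no complexity penalty, using a new deviation bound for the minimal training error. *Main results.* A task with error rate $p$ is presented on average at most
$$\Big(\sqrt{\log_+(N/m)/\mathrm{kl}(p,p-\Delta)}+C\sqrt{dm}\Big)^2$$
times, where $m=p/\Delta^2$ and $C$ is universal. For two tasks, $\Delta\le p/4$ and $N/(dm)$ large enough, no strategy with a guarantee of this order can improve on anything but the value of $C$. On every fixed problem whose best error rate is positive, we also compute the expected number of presentations up to an additive $O(\log\log N)$. To that precision it is optimal among uniformly efficient strategies. *Significance.* The dimension does not multiply $\log N$. It enters through the overfitting of the training error, which can cost order $\sqrt{d\log N}$ trials and which no uniformly efficient strategy avoids.

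## 1. Introduction

A brain-controlled button is operated by imagining a movement, which a classifier must tell apart from rest. The movement that works best varies between users, so calibration begins by trying several. Every trial spent on a poor movement is lost for training the classifier that will finally be used.

Fruitet *et al* [1, 2] treated this calibration as a bandit problem in which the value of an arm is the accuracy of its best linear classifier. Their algorithm, *UCB-classif*, combines the UCB rule [3] with Vapnik's bound. They showed that, for large $N$ and with high probability, a task whose accuracy is $\Delta$ below the best is presented at most
$$24(d+1)\frac{\log N}{\Delta^2}\tag{1}$$
times. The closest other result is that of Agarwal *et al* [4], whose arms are model classes. Their index has separate complexity and confidence terms, which in the present setting leads to the order $(d+\log N)/\Delta^2$. Arms that are optimization problems are also studied in [5].

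More is known when the value of an arm is a mean. The optimal coefficient of $\log N$ is an inverse Kullback–Leibler divergence [6, 7], and indices built on that divergence attain it [8–10]. In regular models the next term is of order $\log\log N$ [11, 12]. This theory suggests the right first-order constant for task selection, but it does not describe the cost of having to fit the classifier.

We describe that cost in three results.

- Theorem 1 holds for every budget, dimension and distribution. Its coefficient of $\log N$ is the Kullback–Leibler constant, at least $48(d+1)$ times smaller than in (1). Its dimension term scales with the error rate and has no logarithmic factor.
- Theorem 2 identifies the term after $\log N$ on every fixed problem whose best error rate is positive. It is proportional to the expected overfitting, and all uniformly efficient strategies pay it.
- Theorem 3 shows that the three terms of theorem 1, in $\log N$, $\sqrt{d\log N}$ and $d$, are needed simultaneously. It applies to two tasks with close error rates, once the budget is large enough to separate them.

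Square-root corrections are known in sequential testing when finitely many alternatives are equally close to the truth [13, 14]. Theorem 2 extends this phenomenon to the continuum of linear classifiers, with no regularity assumption and with a remainder of $O(\log\log N)$.

Section 2 gives the model and the algorithm. Section 3 states the results and section 4 discusses their limits. All proofs are in the appendix.

## 2. Material and methods

### 2.1. Modeling the problem

There are $K\ge2$ tasks and a budget $N\ge K$. Task $k$ is an arbitrary unknown distribution $\mathcal D_k$ on $\mathbb R^d\times\{-1,1\}$, with $d\ge1$. A *problem* is a list of $K$ such distributions. As in the appendix of [1], each presentation of task $k$ yields one independent sample $(x,y)$ from $\mathcal D_k$. A *strategy* chooses the next task from past observations, possibly at random, and may depend on $N$. We write $T_k$ for the total number of presentations of task $k$.

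Put $v=d+1$ and $z=y\,(x,1)\in\mathbb R^v$. The linear classifier with weights and offset $w\in\mathbb R^v$ errs on
$$A_w=\{(x,y):\langle w,z\rangle\le0\}.$$
The error rate of task $k$ is $p_k=\inf_w\mathcal D_k(A_w)$. Let $M_{k,n}$ be the least number of errors of a linear classifier on the first $n$ samples of the task, and let $\hat p_{k,n}=M_{k,n}/n$. Constant classifiers show that $p_k$ and $\hat p_{k,n}$ are at most $1/2$. Assigning the separating hyperplane to one of the classes would change neither quantity, since the offset can be perturbed.

Let $\mathrm{kl}$ be the Kullback–Leibler divergence between Bernoulli laws, and let $p_*=\min_kp_k$. For a suboptimal task, set
$$\Delta_k=p_k-p_*,\qquad \kappa_k=\mathrm{kl}(p_k,p_*),\qquad m_k=\frac{p_k}{\Delta_k^2},\qquad \Lambda_k=\log_+\frac N{m_k}.$$
Here $\log_+=\max(\log,0)$, and $1/\kappa_k=0$ if $p_*=0$. One always has $1/\kappa_k\le\min\{2m_k,\,1/(2\Delta_k^2)\}$.

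### 2.2. The KL-classif algorithm

The minimal training error is at most the training error of any fixed classifier. Overfitting therefore errs on the optimistic side, and an optimistic index needs no allowance for the size of the class. We apply to $\hat p_{k,n}$ a Bernoulli index of the type used in [8, 10]. With $g(u)=\log u+\log(1+\log u)$ for $u\ge1$, define
$$I_{k,n}=\min\{q\in[0,\hat p_{k,n}]:\ n\,\mathrm{kl}(\hat p_{k,n},q)\le g(N/n)\}.\tag{2}$$
Thus $1-I_{k,n}$ is an upper confidence bound on the classification rate. The algorithm is given in table 1.

**Table 1.** The *KL-classif* algorithm, whose only parameter is $N$.

| Step | Action |
|---|---|
| 1 | Present each task once. |
| 2 | For each task $k$, compute (2) from its $n$ available samples. |
| 3 | Present a task of smallest index. |
| 4 | Repeat steps 2 and 3 until $N$ trials have been used. |
| 5 | Select a task that was presented most often. |

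## 3. Results

### 3.1. Performance for a finite budget

**Theorem 1.** *There is a universal constant $C$ such that, for every problem, every $N\ge K$ and every suboptimal task $k$, KL-classif satisfies*
$$\mathbf E T_k\le\left(\sqrt{\frac{\Lambda_k}{\kappa_k}}+C\sqrt{d\,m_k}\right)^2.\tag{3}$$
*Moreover, for $t\ge0$, $T_k\le Cm_k(\Lambda_k+d+t)$ with probability at least $1-Cm_k/N-e^{-t}$.*

The analysis in [1] ends with an error bound of order $\sqrt{d\log N/N}$ for the estimated rate of the best task. This bound improves as well.

**Corollary 1.** *Suppose that the best task $*$ is unique, and let $H$ be the sum of the bounds (3) over the other tasks. Then $\mathbf ET_*\ge N-H$. For $t>0$, with probability at least $1-2H/N-3e^{-t}$, the best task is selected and*
$$|\hat p_{*,T_*}-p_*|\le C\left(\sqrt{\frac{p_*(d+t)}N}+\frac tN\right).$$

### 3.2. Optimal performance on each problem

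Define
$$b_k(n)=np_k-\mathbf EM_{k,n},\qquad \lambda_k=\log\frac{p_k(1-p_*)}{p_*(1-p_k)}.$$
The quantity $b_k(n)\ge0$ is the expected number of errors hidden by overfitting. Proposition 1 in the appendix gives $b_k(n)\le C\sqrt{dp_kn}$.

A lower bound must exclude strategies that simply bet on one task. For fixed $K$ and $d$, call a strategy *uniformly efficient* if there is $a\ge1$ such that
$$\mathbf ET_j\le a(\log N/\Delta_j)^a$$
for all $N\ge\max(K,3)$, all problems and all suboptimal tasks $j$. A condition of the same kind is used in [12]. By theorem 1, *KL-classif* is uniformly efficient.

**Theorem 2.** *Fix a problem with $p_*>0$ and a suboptimal task $k$. Put*
$$\Phi_k(N)=\frac{\log N}{\kappa_k}+\frac{\lambda_k}{\kappa_k}\,b_k\!\left(\left\lceil\frac{\log N}{\kappa_k}\right\rceil\right).$$
*As $N\to\infty$,*

*(i) KL-classif satisfies $\mathbf ET_k=\Phi_k(N)+O(\log\log N)$;*

*(ii) every uniformly efficient strategy satisfies $\mathbf ET_k\ge\Phi_k(N)-O(\log\log N)$.*

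*The implied constants may depend on the problem and, in (ii), on $a$.*

The overfitting term exceeds the remainder in the simplest models.

**Corollary 2.** *In the setting of theorem 2, suppose that task $k$ has equally likely labels.*

*(a) If $x$ is standard Gaussian and independent of $y$, then for large $n$, $b_k(n)$ lies between two positive universal multiples of $\sqrt{dn}$.*

*(b) If $x$ has law $\mathcal N(y\nu,I_d)$ given $y$, with $\nu\ne0$, then $\liminf_n b_k(n)/n^{1/3}>0$.*

*Hence every uniformly efficient strategy exceeds $\log N/\kappa_k$ by at least order $\sqrt{\log N}$ in case (a), and at least order $(\log N)^{1/3}$ in case (b).*

### 3.3. Optimality for a finite budget

In the next result the dimension, error rate, gap and budget may vary together.

**Theorem 3.** *There is a universal $c>0$ and, for each $a\ge1$, a constant $C_a$ with the following property. Let $K=2$, $d\ge1$, $0<p\le1/2$, $0<\Delta\le p/4$ and $N\ge C_a\,dp/\Delta^2$. Consider a strategy with budget $N$ such that*
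$$\mathbf ET_j\le a\,m_j(d+\Lambda_j)\tag{4}$$
*for every problem and suboptimal task $j$. Then there is a problem with $(p_1,p_2)=(p-\Delta,p)$ on which*
$$\mathbf ET_2\ge\left(\sqrt{\frac{\Lambda_2}{\kappa_2}}+c\sqrt{d\,m_2}\right)^2.$$

Any guarantee of the form (3) implies (4). Consequently no strategy satisfies (3) with a constant smaller than $c$.

## 4. Discussion and perspectives

To abandon a task, a strategy must collect evidence against every classifier for that task. The classifier that fits the data best is the last to be refuted, and the errors it avoids by chance must be made up with further trials. Theorem 2 gives the rate of exchange: $\lambda_k/\kappa_k$ trials per hidden error. Cross-validation removes the optimism of the training error, but by part (ii) it cannot save these trials.

Like (1), our results concern exact minimization of the training error. This takes polynomial time for fixed $d$ but is intractable in general. We have not analyzed the cross-validated SVM used in the experiments of [1], and we report no EEG experiment. The universal constants are not optimized, so (3) should not be read as a numerical prediction for a short session.

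Two questions remain open. Theorem 3 does not cover gaps larger than a quarter of the error rate, and theorem 2 does not identify the term of order $\log\log N$.

## Appendix. Analysis of the *KL-classif* algorithm

Each task is given an infinite stream of independent samples, which the strategy reads in order. The letters $C,c$ denote positive constants that may change from line to line. They are universal except in A.3.

Let $0<q<p\le1/2$ and $\lambda(p,q)=\log\frac{p(1-q)}{q(1-p)}$. The formula $\mathrm{kl}(p,q)=\int_q^p\frac{p-t}{t(1-t)}\,dt$ gives
$$\frac{(p-q)^2}{2p}\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q},\tag{A.1}$$
$$\mathrm{kl}(p,q)-\mathrm{kl}(p,q')\le\frac{2(p-q)(q'-q)}q\qquad(q\le q'\le p),\tag{A.2}$$
$$\mathrm{kl}(s,q)\ge\Big(\frac{s-q}{p-q}\Big)^2\mathrm{kl}(p,q)\qquad(q\le s\le p).\tag{A.3}$$
For (A.3), rescaling the integral to $[0,1]$ shows that $\mathrm{kl}(s,q)/(s-q)^2$ decreases on $(q,1/2]$. The lower bound in (A.1) holds for all $p\le1$. Direct expansion gives, for $s\in[0,1]$,
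$$\mathrm{kl}(s,q)=\mathrm{kl}(p,q)+\lambda(p,q)(s-p)+\mathrm{kl}(s,p).\tag{A.4}$$

We use Chernoff's bound in its maximal form. If $\bar s_n$ is the running mean of independent Bernoulli variables with mean $p'$, then for $n_1,t>0$,
$$\mathbf P\big(\exists n\ge n_1:\ \bar s_n>p',\ \mathrm{kl}(\bar s_n,p')\ge t\big)\le e^{-n_1t}.\tag{A.5}$$

We also use three standard facts on VC classes [18, 19]. They hold for the sets $A_w$ and for their pairwise symmetric differences. Here $\hat{\mathcal D}_n$ is the empirical measure, and $C_d$ depends only on $d$.

- (V1) $\mathbf E\sup_B|\hat{\mathcal D}_n(B)-\mathcal D(B)|\le C_d/\sqrt n$.
- (V2) For $0<\epsilon\le1/2$, every subclass has an $\epsilon$-cover by at most $\epsilon^{-C_d}$ of its members, for the distance $\mathcal D(B\triangle B')$.
- (V3) For $n\ge2$, with probability at least $1-1/n$, every $B$ satisfies $\hat{\mathcal D}_n(B)\le2\mathcal D(B)+C_d\log n/n$.

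### A.1. High probability bound for the minimal training error

We consider one task and omit its index.

**Proposition 1.** *There is a universal $C_0\ge1$ such that, for every distribution, $n\ge1$ and $t\ge0$,*
$$\mathbf P\left(p-\hat p_n>C_0\sqrt{\frac{p(v+t)}n}\right)\le e^{-t}.$$

Uniform convergence would give an extra factor $\sqrt{\log(1/p)}$, and a logarithm of this kind is necessary for uniform convergence over halfspaces [15]. The optimal agnostic learner of [16] avoids it, but its output need not be linear, so its error does not estimate $p$. The special case of the event $\hat p_n=0$ corresponds to the optimal one-sided halfspace tester of Chen *et al* [17].

Fix vectors $z_i\in\mathbb R^v$ indexed by a finite set $S$. Call $B\subseteq S$ *separable* if some $w$ has $\langle w,z_i\rangle>0$ for all $i\in B$. For such $B$, let $w(B)$ be the vector of least norm with $\langle w,z_i\rangle\ge1$ on $B$, and put
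$$V(B)=\{i\in S:\langle w(B),z_i\rangle<1\}.$$
The complement of $V(B)$ is separable and contains $B$. By the optimality conditions and Carathéodory's theorem for cones, $B$ has a *basis*: a subset $B_0$ with $|B_0|\le v$ and $w(B_0)=w(B)$. Every $B'$ with $B_0\subseteq B'\subseteq S\setminus V(B)$ then has $w(B')=w(B)$.

The two parts of the next lemma are the sampling lemma of Gärtner and Welzl [20] and the counting argument of Clarkson and Shor [21]. A related count appears in [22].

**Lemma 1.** *(a) Let $F$ be separable, and let $R$ contain each index independently with probability $\theta>0$. Then $\mathbf E|V(R\cap F)\cap F|\le v/\theta$.*

*(b) For a fixed $R\subseteq S$, let $\mathcal V(R)=\{V(B):B\subseteq R\text{ separable}\}$. For $0<\theta<1$,*
$$\sum_{V\in\mathcal V(R)}\theta^v(1-\theta)^{|V\cap R|}\le1.$$

*Proof.* (a) For $i\in F$, let $\mathcal E_i$ be the event that $w((R\cap F)\cup\{i\})\ne w((R\cap F)\setminus\{i\})$. It holds whenever $i\in V(R\cap F)$, and it is independent of $\{i\in R\}$. If $\mathcal E_i$ holds and $i\in R$, then $i$ lies in every basis of $R\cap F$. Hence $\theta\sum_i\mathbf P(\mathcal E_i)\le v$.

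(b) Keep each element of $R$ independently with probability $\theta$. For each $V\in\mathcal V(R)$, fix a basis of a set that produces it. With probability at least $\theta^v(1-\theta)^{|V\cap R|}$, the kept set contains this basis and misses $V$. The kept set is then separable and its image under $V(\cdot)$ is $V$. These events are therefore disjoint. ∎

*Proof of proposition 1.* We compare $s$ samples with $2s$ samples by chaining. The links of the chain come from fitting separable subsamples, in the spirit of the random covers of [23], and they are weighted as in [24].

Put $u=v+t$. Let $\mathcal E$ be an event determined by the first $n$ samples, with $\mathbf P(\mathcal E)\ge e^{-t}$. Write $\mathbf E'$ for expectation given $\mathcal E$. Fix $s\ge n$ and put $\mu=\mathbf E'M_{2s}$. We first prove
$$\mathbf E'[M_{2s}-2M_s]\le C(\sqrt{u\mu}+u).\tag{A.6}$$

*Symmetrization.* Draw $2s$ independent points indexed by $S=\{1,\dots,2s\}$. Independently draw uniform signs $\varepsilon_1,\dots,\varepsilon_s$, and put $\varepsilon_{s+i}=-\varepsilon_i$. In each pair $\{i,s+i\}$, the point with sign $-1$ becomes sample $i$ and the other becomes sample $s+i$. Write $\varepsilon(A)=\sum_{i\in A}\varepsilon_i$.

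Every subset of $S$ with separable complement has at least $M_{2s}$ elements, of which at least $M_s$ have sign $-1$. Among those with exactly $M_s$ elements of sign $-1$, choose by a fixed rule an inclusion-minimal one, $\hat A$. Then $2M_s=|\hat A|-\varepsilon(\hat A)$. With $\gamma=\mathbf E'|\hat A|-\mu\ge0$, this gives
$$\mathbf E'[M_{2s}-2M_s]=\mathbf E'\varepsilon(\hat A)-\gamma.\tag{A.7}$$

*The chain.* Let $J\ge0$ be the least integer with $2^Ju\ge\mu+\gamma$. For $0\le j\le J$, let $R_j$ contain each index with probability $2^{-j}$, independently of everything else. This independence persists given $\mathcal E$. Put
$$V_j=V(R_j\setminus\hat A)\quad(0\le j\le J),\qquad V_{J+1}=\emptyset.$$
Since $V_0\subseteq\hat A$ has separable complement, minimality gives $V_0=\hat A$.

For $j\le J$ we have $|V_j|\ge M_{2s}$, and
$$|V_j\triangle\hat A|=2|V_j\setminus\hat A|+|\hat A|-|V_j|.$$
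Lemma 1(a) with $F=S\setminus\hat A$ thus gives $\mathbf E'|V_j\triangle\hat A|\le2^{j+1}u+\gamma$. The same bound holds for $j=J+1$ by the choice of $J$. Therefore
$$\mathbf E'|V_j\triangle V_{j+1}|\le6\cdot2^ju+2\gamma\qquad(0\le j\le J).\tag{A.8}$$

*The weights.* For $j\le J$, let $\pi_j$ be the weights on $\mathcal V(R_j)$ from lemma 1(b), with $\theta=2^{-(J-j+1)}$. Let $\pi_{J+1}(\emptyset)=1$. These weights do not depend on the signs. We have $V_j\cap R_j\subseteq\hat A\cap R_j$, and $\mathbf E'|\hat A\cap R_j|\le2^{J-j}u$. Since $-\log(1-\theta)\le2\theta$ for $\theta\le1/2$,
$$\mathbf E'\log\frac1{\pi_j(V_j)}\le u(J-j+2).\tag{A.9}$$

For fixed sets $V,V'$ and $\beta>0$, Hoeffding's lemma gives $\mathbf E e^{\beta(\varepsilon(V)-\varepsilon(V'))}\le e^{\beta^2|V\triangle V'|}$. Summing over all pairs with their weights yields
$$\mathbf E\Big[\pi_j(V_j)\pi_{j+1}(V_{j+1})\,e^{\beta(\varepsilon(V_j)-\varepsilon(V_{j+1}))-\beta^2|V_j\triangle V_{j+1}|}\Big]\le1.$$
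Given $\mathcal E$, this expectation is at most $e^t$. Apply Jensen's inequality, use (A.8) and (A.9), and optimize over $\beta$:
$$\mathbf E'[\varepsilon(V_j)-\varepsilon(V_{j+1})]\le2\sqrt{u\,(2(J-j)+5)\,(6\cdot2^ju+2\gamma)}.$$
Now sum over $j$. Using $(J+1)^3\le C2^{J/2}$ and then $2^Ju\le u+2\mu+2\gamma$, we obtain
$$\mathbf E'\varepsilon(\hat A)\le Cu2^{J/2}+C(J+1)^{3/2}\sqrt{u\gamma}\le Cu2^{J/2}+\frac\gamma2\le C(\sqrt{u\mu}+u)+\gamma.$$
The term $\gamma$ cancels in (A.7), which proves (A.6).

*Summing over sample sizes.* Comparison with fixed classifiers gives $\mathbf Ee^{M_{2s}}\le(1+(e-1)p)^{2s}\le e^{4sp}$. By Jensen's inequality, $\mu\le t+4sp$. Hence (A.6) implies
$$\mathbf E'[\hat p_{2s}-\hat p_s]\le C\big(\sqrt{up/s}+u/s\big).$$
Sum over $s=n,2n,4n,\dots$. By (V1), $\mathbf E'\hat p_s\to p$, so $\mathbf E'[p-\hat p_n]\le C(\sqrt{up/n}+u/n)$. The left side is also at most $p$, and $\min(p,u/n)\le\sqrt{up/n}$. Thus
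$$\mathbf E'[p-\hat p_n]\le C_0\sqrt{up/n}.$$
If the event in the proposition had probability at least $e^{-t}$, taking it as $\mathcal E$ would contradict this inequality. ∎

### A.2. Theoretical performance of KL-classif

Fix a best task $*$ and let $W=\max_{n\le N}I_{*,n}$. By (2), $I_{k,n}>q$ exactly when $\hat p_{k,n}>q$ and $n\,\mathrm{kl}(\hat p_{k,n},q)>g(N/n)$.

**Lemma 2.** *For $p_*<q\le1/2$, $\ \mathbf P(W>q)\le Cq/(N(q-p_*)^2)$.*

*Proof.* Fix a classifier with error $p'<q$ on the best task, and let $\bar s_n\ge\hat p_{*,n}$ be its training error. If $p'=0$, then $W=0$ almost surely. Otherwise put $\alpha=\mathrm{kl}(q,p')$. By (A.4), $I_{*,n}>q$ implies
$$\bar s_n>q\quad\text{and}\quad\mathrm{kl}(\bar s_n,p')\ge\alpha+g(N/n)/n.$$

For $j\ge0$, cut $[N2^{-j-1},N2^{-j}]$ into $j+1$ intervals of equal length. Each such interval $[n_1,n_2]$ has $n_1/n_2\ge(j+1)/(j+2)$. Since $g(2^j)\le2j$, (A.5) bounds the probability that the displayed event occurs in the interval by
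$$\exp\big(2-g(2^j)-\alpha N2^{-j-1}\big).$$
Also $(j+1)e^{-g(2^j)}\le C2^{-j}$. Therefore
$$\mathbf P(W>q)\le C\sum_{j\ge0}2^{-j}e^{-\alpha N2^{-j-1}}\le\frac C{\alpha N}.$$
Apply (A.1) and let $p'$ tend to $p_*$. ∎

Now fix a suboptimal task and omit its index. Let $\tau(q)$ be the first $n\le N$ with $I_n>q$, or $N$ if there is none. Once its index exceeds $W$, the task is never presented again. Hence $T\le\tau(W)$, and $W$ is independent of the nondecreasing function $\tau$.

**Lemma 3.** *Let $N\ge m$, $G=g(N/m)$ and $p_*<q\le p_*+\Delta/2$. Put $n_q=G/\mathrm{kl}(p,q)$. For $t\ge0$,*
$$\mathbf P\Big(\sqrt{\tau(q)}>\sqrt{n_q}+C\sqrt{m(v+t)}\Big)\le e^{-t}.$$
*In particular, $\sqrt{\mathbf E\tau(q)}\le\sqrt{n_q}+C\sqrt{vm}$.*

*Proof.* Take $n=\lceil(\sqrt{n_q}+4C_0\sqrt{m(v+t)})^2\rceil\ge m$. It suffices to show $\mathbf P(\tau(q)>n)\le e^{-t}$, and we may assume $n<N$. Since $p-q\ge\Delta/2$, proposition 1 shows that with probability at least $1-e^{-t}$,
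$$p-\hat p_n\le2C_0(p-q)\sqrt{m(v+t)/n}<(p-q)\big(1-\sqrt{n_q/n}\big).$$
On this event $\hat p_n-q>(p-q)\sqrt{n_q/n}$. By (A.3) and monotonicity, $n\,\mathrm{kl}(\hat p_n,q)>G\ge g(N/n)$, so $\tau(q)\le n$. The last claim follows by integrating the tail and applying Minkowski's inequality. ∎

*Proof of theorem 1.* Put $\eta=(m/N)^{1/4}$. If $\eta$ exceeds a small universal constant, then $T\le N\le Cm$ and both claims hold. So assume that $\eta$ is small, and note that $G\le2\Lambda=8\log(1/\eta)$.

Set $q_1=p_*+\eta\Delta$ and $q_2=p_*+\Delta/2$. Lemma 2 gives
$$\mathbf P(W>q_1)\le C\eta^2,\qquad \mathbf P(W>q_2)\le Cm/N.$$
By (A.1), $n_{q_2}\le8mG$. Lemma 3 at $q_2$ then proves the high probability claim. It also gives $\mathbf E\tau(q_2)\le Cm(G+v)$, so by independence
$$\mathbf ET\le\mathbf E\tau(q_1)+C\eta^2\,\mathbf E\tau(q_2)+Cm\le\mathbf E\tau(q_1)+Cvm.\tag{A.10}$$

We claim that $n_{q_1}\le G/\kappa+Cm$. There are two cases.

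- If $p_*\ge\sqrt\eta\,p$, then (A.2) gives $\kappa-\mathrm{kl}(p,q_1)\le2\sqrt\eta/m$. Both divergences are at least $1/(8m)$. Thus $n_{q_1}-G/\kappa\le128\,G\sqrt\eta\,m\le Cm$.
- If $p_*<\sqrt\eta\,p$, then $q_1\le2\sqrt\eta\,p$. Hence $\mathrm{kl}(p,q_1)\ge p\log(p/q_1)-p\ge cpG$, and $n_{q_1}\le C/p\le Cm$.

Finally, $\sqrt G\le\sqrt\Lambda+1$ and $1/\kappa\le2m$, so $\sqrt{n_{q_1}}\le\sqrt{\Lambda/\kappa}+C\sqrt m$. Lemma 3, (A.10) and $v\le2d$ give (3). ∎

*Proof of corollary 1.* The bound on $\mathbf ET_*$ is immediate, and Markov's inequality gives $\mathbf P(T_*\le N/2)\le2H/N$. It remains to control $\hat p_{*,n}$ for all $n\ge n_1=\lceil N/2\rceil$. If $p_*=0$, these variables vanish almost surely, so assume $p_*>0$.

For any task, let $M^{(i)}$ be the minimal number of errors after deleting the $i$th of $n+1$ samples. Evaluating a minimizer for all $n+1$ samples on each subsample gives
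$$\sum_{i=1}^{n+1}M^{(i)}\le nM_{n+1}.\tag{A.11}$$
By exchangeability, $p_*-\hat p_{*,n}$ is a reverse submartingale. So is $e^{Z_n}$, where $Z_n=n_1(p_*-\hat p_{*,n})_+^2/(2C_0^2p_*)$. Proposition 1 gives $\mathbf Ee^{Z_{n_1}}\le2e^{v/2}$. By Doob's inequality, $\sup_{n\ge n_1}Z_n\le v/2+t$ except with probability $2e^{-t}$.

In the other direction, fix a classifier with error $p'\le p_*+t/N$. By (A.5) and (A.1), except with probability $e^{-t}$,
$$\hat p_{*,n}\le p'+\sqrt{2p't/n_1}+2t/n_1\qquad\text{for all }n\ge n_1.\qquad∎$$

### A.3. The overfitting term

In this subsection the problem is fixed, $p_*>0$, and $N$ is large. Constants may depend on the problem and on $a$. We omit the index $k$ and put
$$n_0=\lceil\log N/\kappa\rceil,\qquad\bar n=2n_0,\qquad\ell=\log\bar n,$$
$$X_n=np-M_n,\qquad Y_n=\kappa n-\lambda X_n,\qquad\sigma(h)=\min\{n:Y_n>h\}\wedge\bar n.$$
Thus $\ell$ is of order $\log\log N$. Let $\Omega$ be the event that $|X_n|\le C\sqrt{n\ell}$ for all $n\le\bar n$. For large $C$ we have $\mathbf P(\Omega^c)\le1/\bar n$. This follows from proposition 1 on one side. On the other side, apply Hoeffding's inequality to a classifier whose error is within $1/\bar n$ of $p$.

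**Lemma 4.** *If $h=\log N+O(\ell)$, then $\sigma(h)<\bar n$ on $\Omega$, and $\mathbf E\sigma(h)=\Phi(N)+O(\ell)$.*

*Proof.* Write $\sigma=\sigma(h)$. On $\Omega$ we have $|\sigma-n_0|\le r$ for a deterministic $r=O(\sqrt{n_0\ell})$, which gives the first claim. The increments of $Y$ are bounded. So $Y_\sigma-h$ is $O(1)$ on $\Omega$ and $O(\bar n)$ elsewhere, and
$$\kappa\,\mathbf E\sigma=h+\lambda\,\mathbf EX_\sigma+O(1).\tag{A.12}$$

Let $\zeta_n$ be the conditional mean of $X_{n+1}-X_n$ given the first $n$ samples. Then $|\zeta_n|\le1$, and
$$|\mathbf EX_\sigma-b(n_0)|=\Big|\sum_{n<\bar n}\mathbf E\big[\zeta_n(\mathbf 1_{n<\sigma}-\mathbf 1_{n<n_0})\big]\Big|\le1+\sum_{|n-n_0|\le r}\mathbf E|\zeta_n|.$$

By (A.11), $b(n)/n$ is nonincreasing. Together with proposition 1, this gives
$$\mathbf E\zeta_n=b(n+1)-b(n)\le b(n)/n=O(n^{-1/2}).$$
If $\hat w$ minimizes the training error on $n$ samples, then $M_{n+1}-M_n$ is at most the indicator that the next sample lies in $A_{\hat w}$. Hence
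$$\zeta_n\ge p-\mathcal D(A_{\hat w})\ge-2\sup_w|\hat{\mathcal D}_n(A_w)-\mathcal D(A_w)|.$$
By (V1), the negative part of $\zeta_n$ has mean $O(n^{-1/2})$. Therefore $\mathbf E|\zeta_n|=O(n^{-1/2})$, and $\mathbf EX_\sigma=b(n_0)+O(\sqrt\ell)$. Substitute this in (A.12). ∎

*Proof of theorem 2, upper bound.* Let $q_1=p_*+O(N^{-1/4})$ be as in A.2. For $n\le\bar n$, the quantity
$$n\big[\mathrm{kl}(p,q_1)+\lambda(p,q_1)(\hat p_n-p)\big]$$
differs from $Y_n$ by at most $1$. By (A.4), it is at most $n\,\mathrm{kl}(\hat p_n,q_1)$, and it is negative when $\hat p_n\le q_1$. Thus $Y_n>g(N)+1$ implies $I_n>q_1$. On $\Omega$ we obtain $\tau(q_1)\le\sigma(g(N)+1)$, so
$$\mathbf E\tau(q_1)\le\mathbf E\sigma(g(N)+1)+1+\mathbf E(\tau(q_1)-\bar n)_+.$$
The last term tends to zero by lemma 3, because $n_{q_1}/\bar n\to1/2$. Lemma 4 and (A.10) give $\mathbf ET\le\Phi(N)+O(\ell)$.

*Lower bound.* Let $\mathcal G_n$ be generated by the first $n$ samples of task $k$, the streams of all other tasks, and the random seed of the strategy. The event $\{T\le n\}$ says that sample $n+1$ is never requested. So $T$ is a stopping time for $(\mathcal G_n)$.

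Put $q=p_*-1/\log N$. For a set $A=A_w$ with $\mathcal D(A)<1$, define a distribution $\mathcal D^A$ by
$$\frac{d\mathcal D^A}{d\mathcal D}=\frac q{\mathcal D(A)}\mathbf 1_A+\frac{1-q}{1-\mathcal D(A)}\mathbf 1_{A^c}.\tag{A.13}$$
Let $L_n^A$ be the corresponding likelihood ratio of $n$ samples. If $\mathcal D$ is replaced by $\mathcal D^A$, task $k$ has error rate at most $q$, and all other tasks have gap at least $1/\log N$. Uniform efficiency and Markov's inequality give
$$\mathbf P^A(T\le\bar n)\le\delta:=2Ka(\log N)^{2a}/N.$$

By (V2), the sets $A_w$ of mass less than one have a $(1/\bar n)$-cover $\mathcal C$ of size $\bar n^{O(1)}$. Put $h_0=-\log(\delta\bar n|\mathcal C|)=\log N-O(\ell)$. Changing measure at time $T$ and taking a union bound gives
$$\mathbf P\Big(T\le\bar n,\ \max_{A\in\mathcal C}L_T^A\ge e^{-h_0}\Big)\le|\mathcal C|e^{h_0}\delta=1/\bar n.\tag{A.14}$$

For $n\ge1$, a training error minimizer classifies some sample correctly. Almost surely all sample vectors $z$ lie in the support of their law, so the open halfspace of correctly classified vectors has positive mass. The error set of the minimizer is therefore within $1/\bar n$ of a member of $\mathcal C$.

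By (V3), there is thus an event $\Omega'$ of probability at least $1-1/\bar n$ on which the following holds. For each $1\le n\le\bar n$, some $A\in\mathcal C$ contains a number $S_n$ of the first $n$ samples with $0\le S_n-M_n\le C\ell$. For this $A$, on $\Omega\cap\Omega'$, (A.4) gives
$$\begin{aligned}-\log L_n^A&=n\,\mathrm{kl}(S_n/n,q)-n\,\mathrm{kl}(S_n/n,\mathcal D(A))\\&\le n\,\mathrm{kl}(p,q)+\lambda(p,q)(S_n-np)+\frac{(S_n-np)^2}{np(1-p)}\\&\le Y_n+C_1\ell.\end{aligned}$$
The second line bounds $\mathrm{kl}(S_n/n,p)$ by the chi-square divergence. The third uses
$$(S_n-np)^2\le2X_n^2+2n(S_n-M_n)=O(n\ell),$$
and the fact that replacing $q$ by $p_*$ costs $O(\bar n/\log N)=O(1)$.

Combine this with (A.14), noting that $L_0^A=1>e^{-h_0}$. With probability at least $1-3/\bar n$, either $T>\bar n$ or $Y_T>h_0-C_1\ell$. In both cases $T\ge\sigma(h_0-C_1\ell)$. By lemma 4,
$$\mathbf ET\ge\mathbf E\sigma(h_0-C_1\ell)-3=\Phi(N)-O(\ell).$$
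This proves (ii). Since *KL-classif* is uniformly efficient, it also completes (i). ∎

*Proof of corollary 2.* (a) The upper bound follows from proposition 1. For the lower bound, choose at least $\max(2,e^{cd})$ unit vectors with pairwise angles at least $\pi/3$, where $c$ is universal. The corresponding classifiers through the origin all have error $1/2=p$, and any two disagree with probability at least $1/3$. Their centered error counts, divided by $\sqrt n$, have bounded variances and converge to a Gaussian vector. Sudakov's inequality then gives $\liminf b(n)/\sqrt n\ge c'\sqrt d$ with $c'$ universal.

(b) Shift the threshold of the Bayes classifier by $\epsilon=n^{-1/3}$. On one sample, the loss of the Bayes classifier minus that of the shifted one has mean $O(\epsilon^2)$ and variance of order $\epsilon$. The sum over $n$ samples has mean $O(n^{1/3})$ and standard deviation of order $n^{1/3}$. By Lindeberg's central limit theorem, its positive part has mean at least $cn^{1/3}$ for large $n$. That mean is at most $b(n)$. ∎

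### A.4. The lower bound for a finite budget

*Proof of theorem 3.* Task 1 has $x=0$, and its label is $+1$ with probability $p-\Delta$. We omit the index of task 2. By (A.1), $1/(2m)\le\kappa\le4/(3m)$. Since $\Lambda\ge\log(C_ad)$, we may assume that $\Lambda$ is as large as needed in terms of $a$.

Suppose that task 2 is given an error rate at most $p-(1+\eta)\Delta$, where $0<\eta\le1$. Then task 1 is suboptimal, with $m_1\le m/\eta^2$. The function $t\mapsto t(d+\log_+(N/t))$ is nondecreasing. So (4) and Markov's inequality show that, on this alternative problem,
$$\mathbf P_{\rm alt}(T\le N/2)\le\delta_\eta:=2a\eta^{-2}(d+\Lambda)e^{-\Lambda}.\tag{A.15}$$

*Case 1: $d\ge5120\Lambda$.* We use the hidden direction method of [25]. Let $\mathcal D$ give mass $1-2p$ to $(0,-1)$. With the remaining probability, $x$ is standard Gaussian and $y$ is an independent uniform sign. The error rate of $\mathcal D$ is $p$.

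Let $\psi(t)=\mathrm{sign}(t)$ for $|t|\le\sqrt{2\log2}$ and $\psi(t)=-\mathrm{sign}(t)$ otherwise, with $\psi(0)=0$. For a standard normal $Z$,
$$\mathbf E\psi(Z)=\mathbf E[Z\psi(Z)]=0,\qquad\mathbf E[\psi(Z)\,\mathrm{sign}(Z)]=2\,\mathbf P\big(|Z|\le\sqrt{2\log2}\big)-1>\tfrac12.$$
For a unit vector $u$, let $\mathcal D^u$ have density $f_u=1+(4\Delta/p)\,y\,\psi(\langle u,x\rangle)$ with respect to $\mathcal D$. The classifiers $\mathrm{sign}(\langle u,x\rangle-\epsilon)$, with $\epsilon\downarrow0$, show that its error rate is at most $p-2\Delta$. The Hermite coefficients of $\psi$ of degrees zero and one vanish, so
$$\mathbf E_{\mathcal D}[f_uf_{u'}]\le1+32\langle u,u'\rangle^2/m.$$

Take $u,u'$ independent and uniform on $\{\pm d^{-1/2}\}^d$, and let $n=\lfloor dm/320\rfloor\le N/2$. The variable $\sqrt d\,\langle u,u'\rangle$ is sub-Gaussian with variance proxy one. The chi-square divergence of the mixture of the $(\mathcal D^u)^{\otimes n}$ from $\mathcal D^{\otimes n}$ is therefore at most
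$$\mathbf Ee^{d\langle u,u'\rangle^2/10}-1\le(4/5)^{-1/2}-1<1/4.$$
Their total variation distance is thus at most $1/4$. For large $C_a$ we also have $\delta_1\le1/4$. Since $\{T\le n\}\in\mathcal G_n$, it follows that $\mathbf P(T\le n)\le1/2$, and $\mathbf ET\ge dm/640$. In the present case $\Lambda/\kappa\le2m\Lambda\le dm/2560$, so
$$\sqrt{\mathbf ET}\ge\sqrt{\Lambda/\kappa}+\sqrt{dm/2560}.$$

*Case 2: $d<5120\Lambda$.* Let $s$ be an integer with $1\le s\le\min(d,\Lambda/4)$, to be chosen below. Let $\mathcal D$ give mass $1-2p$ to $(0,-1)$, and mass $\theta=2p/s$ to each coordinate vector $e_1,\dots,e_s$, with a uniform label. Its error rate is $p$. For each of the $2^s$ labelings of these vectors, some linear classifier realizes that labeling and has error exactly $p$.

We will choose $s$ so that
$$\kappa\,\mathbf ET\ge\Lambda+c\sqrt{s\Lambda}.\tag{A.16}$$
This is immediate if $\mathbf ET>3m\Lambda$, so assume $\mathbf ET\le3m\Lambda$.

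Take $\eta=1/\Lambda$ and $q=p-(1+\eta)\Delta\ge p/2$. Put $\kappa'=\mathrm{kl}(p,q)$ and $\lambda'=\lambda(p,q)$. By (A.1), (A.2) and (A.15),
$$\kappa'\le\frac8m,\qquad\kappa'-\kappa\le\frac8{m\Lambda},\qquad\lambda'\ge\frac\Delta p,\qquad\log\frac1{\delta_\eta}\ge\Lambda-3\log\Lambda-\log(Ca).$$

Apply (A.13) with this $q$ to the error sets of the $2^s$ classifiers, and let $\bar L_n$ be the average of the resulting likelihood ratios. Among the first $n$ samples, let $Q_n$ count those with $x\ne0$, and let $D_{i,n}$ be the sum of the labels seen at $e_i$. The best labeling makes $(Q_n-\sum_i|D_{i,n}|)/2$ errors. Keeping only its term in the average gives
$$-\log\bar L_n\le s\log2+\kappa'n-\lambda'\Big(np-\frac{Q_n}2\Big)-\frac{\lambda'}2\sum_i|D_{i,n}|.$$

Let $n\le N/2$, and take expectations at the stopping time $T\wedge n$. The term $np-Q_n/2$ is a centered martingale and drops out. By data processing for the event $\{T\le n\}$, as in [12], and by (A.15),
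$$\mathbf E[-\log\bar L_{T\wedge n}]\ge\mathbf P(T\le n)\log(1/\delta_\eta)-\log2.$$
Consequently
$$\kappa'\,\mathbf E[T\wedge n]\ge\mathbf P(T\le n)\log\frac1{\delta_\eta}-s-1+\frac\Delta{2p}\sum_i\mathbf E|D_{i,T\wedge n}|.\tag{A.17}$$

We use (A.17) twice. First take $n=n_1=\lceil12m\Lambda\rceil$, which is at most $N/2$ for large $\Lambda$, and put $\rho=T\wedge n_1$. Markov's inequality gives $\mathbf P(T\le n_1)\ge3/4$. Hence $\kappa'\mathbf E\rho\ge\Lambda/4$, and $\mathbf E\rho\ge m\Lambda/32$. Each $D_{i,n}$ is a martingale in $n$, and $\theta n_1\ge1$. Optional stopping gives
$$\mathbf ED_{i,\rho}^2=\theta\,\mathbf E\rho,\qquad\mathbf ED_{i,\rho}^4\le\mathbf ED_{i,n_1}^4\le4(\theta n_1)^2.$$
By Hölder's inequality,
$$\mathbf E|D_{i,\rho}|\ge\frac{(\mathbf ED_{i,\rho}^2)^{3/2}}{(\mathbf ED_{i,\rho}^4)^{1/2}}\ge c\sqrt{\theta m\Lambda}.$$
Since $|D_{i,n}|$ is a submartingale, the last term of (A.17) is at least $c_1\sqrt{s\Lambda}$ for every $n\ge n_1$. Here $c_1\in(0,1]$ is universal, and we used $m\Delta^2=p$.

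Next take $n=\lfloor N/2\rfloor$, for which $\mathbf P(T>n)\le6\Lambda e^{-\Lambda}$. Since $(\kappa'-\kappa)\mathbf ET\le24$, (A.17) gives, for large $\Lambda$,
$$\kappa\,\mathbf ET\ge\Lambda-4\log\Lambda-s+c_1\sqrt{s\Lambda}.$$
Choose $s=\min(d,\lfloor c_1^2\Lambda/4\rfloor)$, so that $s\le c_1\sqrt{s\Lambda}/2$. For large $\Lambda$ we have $s\ge1$ and $4\log\Lambda\le c_1\sqrt\Lambda/4$. This proves (A.16).

In the present case both $s$ and $\Lambda$ are at least a universal multiple of $d$. So (A.16) implies $\kappa\,\mathbf ET\ge(\sqrt\Lambda+c\sqrt d)^2$ with a smaller $c$. Dividing by $\kappa$ and using $1/\kappa\ge3m/4$ completes the proof. ∎
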